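# Verifying Agents with Recursive Plans: A Classification of Finite-State Commitment Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agent language GOAL rests on the thesis that declarative goals are the missing link between agent programs and agent logics. We prove an exact form of this thesis for a propositional language that adds recursive plans to GOAL. The parameter of the language is its *commitment strategy*, a finite automaton that decides when a goal is dropped. If plans may contain parallel composition, safety is decidable if and only if the strategy is *persistent*, meaning that the end of a plan never hastens the dropping of its goal. The problem is then Ackermann-complete. If the interleaved plans are each sequential, the full temporal logic is decidable if and only if the strategy satisfies a weaker condition, *tameness*. The problem is then PSPACE-complete. Both conditions can be checked effectively. Blind commitment satisfies both, and procedural goals satisfy neither. No bound is placed on recursion depth or interleaving. With parallel plans, liveness is undecidable for every strategy.

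## 1 Goals, Plans and Programming Logics

De Boer, Hindriks, van der Hoek and Meyer [5] attributed the distance between agent logics and agent programming to the way in which programming languages treat goals. Those languages offered *goals-to-do*, which are procedures. The logics speak of *goals-to-be*, which are states of affairs. Their language GOAL has goals of the second kind, and it comes with a logic of Hoare triples and temporal formulas. But GOAL has no plans. Its authors name as their ideal a combination with the plans of 3APL, and they leave its semantics open. So their work does not tell whether GOAL owes its manageable logic to the presence of declarative goals or to the absence of plans.

Several languages now combine the two, among them CAN [24], Dribble [22] and extensions of AgentSpeak [6]. Model checkers for agent languages explore a finite state space [3, 7, 25]. With unbounded recursion, the standard results are negative. Reachability is undecidable for communicating recursive threads [18]. So is plan existence for hierarchical task networks [11], and replacing tasks by goals does not help [2]. Decidability is usually regained by restricting the interleaving or the stacks [4, 14].

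In this paper, we show that no such restriction is needed if goals are dropped in the right way, and we determine exactly which ways are right. Commitment strategies originate in agent logics [10, 19]. We model a strategy as a finite automaton that is informed about the agent's beliefs and about the end of the plan serving the goal. Beliefs are propositional. A goal is removed, with all its subgoals, as soon as its automaton says so. Every strategy then falls into one row of Table 1.

| Strategy | Sequential plans: safety and temporal logic | Parallel plans: safety | Parallel plans: liveness |
|---|---|---|---|
| persistent (e.g. blind commitment) | PSPACE-complete | Ackermann-complete | undecidable |
| tame, not persistent | PSPACE-complete | undecidable | undecidable |
| not tame (e.g. goals-to-do) | undecidable | undecidable | undecidable |

*Table 1: Verification of propositional agents with recursive plans*

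In particular, the same program texts admit a sound and complete calculus for safety when their goals are read as goals-to-be, and admit none when they are read as goals-to-do.

The starting point is a simple observation. If a blindly committed agent pursues a goal inside another instance of the same goal, then the inner instance never returns control, because whatever achieves it also achieves the outer one. The work lies in finding how far this observation extends, and in accommodating tests for the *absence* of a goal, which resemble zero tests on counters.

That a goal should outlive its plans is a design principle of Winikoff et al. [24]. To our knowledge, it has not been connected with decidability before. The closest result in spirit is that of Bravetti and Zavattaro [8], who show that decidability of termination in fragments of CCS depends on the interruption operator added to them. Our proofs use the backward analysis of well-structured systems [1, 13], its complexity theory [12, 20, 21], and the budget argument for lossy counter machines [15].

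## 2 The Programming Language

In this section, we define the language. It keeps the conditional actions and the weak fairness of GOAL, and adds plans with subgoals.

### 2.1 Commitment Strategies

An agent can learn two kinds of things about a goal. A *signal* reports something about its beliefs, for instance that the goal is achieved or that a clock has ticked. Signals concern all instances of the goal. The letter $e$ reports that the plan of one particular instance has ended.

**Definition 2.1** *(commitment strategy)*
A commitment strategy is a complete deterministic finite automaton $C$ with state set $Q$ over an alphabet $I\cup\{e\}$, where $I$ is an ordered set of signals and $e\notin I$. It has an initial state $q_0$ and an absorbing state $\dagger\neq q_0$. All states are reachable from $q_0$.

We write $q\cdot w$ for the state reached from $q$ by the word $w$, and $\bar w$ for $w$ with every $e$ erased. A word $w$ is *fatal* if $q_0\cdot w=\dagger$. A *lifetime* is a fatal word with no fatal proper prefix.

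**Example 2.2**

1. Under *blind commitment*, a signal "achieved" leads to $\dagger$, and $e$ has no effect. Further signals and states give single-minded commitment, explicit drop actions, deadlines and regular temporal goals. In all of these, $e$ has no effect.
2. A *watchdog* drops the goal after two ticks with no $e$ between them.
3. A *goal-to-do* is dropped at the first $e$. Variants wait for the $k$-th $e$, or drop the goal on achievement as well.
4. Under *late checking*, signals report whether the goal holds. The letter $e$ drops the goal if the latest report was positive.
5. A *single review* has one signal $\sigma$, and its lifetimes are $e^k\sigma$ for $k\geq1$.

### 2.2 Agents

An agent uses finitely many atoms and a finite set $\mathcal G$ of goals. A *belief base* $\Sigma$ is a truth assignment to the atoms. A *capability* $\mathsf a$ sets some atoms to true and some others to false. A *mental state* consists of a belief base and a set of goals. *Mental state formulas* are Boolean combinations of formulas $\mathsf B\phi$, with $\phi$ propositional, and $\mathsf Gg$, with $g\in\mathcal G$. These say that $\phi$ holds in $\Sigma$ and that $g$ is a current goal.

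If each $g$ stands for a formula $\phi_g$, then the goal modality of GOAL, for a goal base given by generators, is the abbreviation $\neg\mathsf B\phi\wedge\bigvee\{\mathsf Gg\mid\phi_g\models\phi\}$.

**Definition 2.3** *(plan)*
An *instruction* is $do(\mathsf a)$, $\mathsf{adopt}(g)$ or $!g$. A *conditional instruction* has the form $\psi\to\alpha$, with $\psi$ a mental state formula and $\alpha$ an instruction. Plans are given by
$$\pi::=\mathsf{nil}\ \mid\ \sum_{i=1}^{n}(\psi_i\to\alpha_i);\pi_i\ \mid\ \pi;\pi\ \mid\ \pi\parallel\pi\qquad(n\ge1).$$
We simplify $\mathsf{nil};\pi$, $\mathsf{nil}\parallel\pi$ and $\pi\parallel\mathsf{nil}$ to $\pi$, and we omit the condition $\mathsf{true}$.

The instruction $!g$ posts $g$ as a subgoal and waits until it is dropped. The instruction $\mathsf{adopt}(g)$ makes $g$ a top-level goal and does not wait. Preconditions go into the conditions $\psi_i$. This includes the requirement that a goal is not adopted when it is already believed.

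**Definition 2.4** *(agent)*
An agent consists of:

- an initial belief base $\Sigma_0$ and initial goals $\Gamma_0\subseteq\mathcal G$;
- a finite set $\Pi$ of conditional $do$ and $\mathsf{adopt}$ instructions;
- for each goal $g$, a plan $\pi_g$ and, for each signal $\sigma$, a propositional *trigger* $\tau_{g,\sigma}$.

The agent is *sequential* if none of its plans contains $\parallel$.

Alternative rules for a goal are written as one sum in $\pi_g$. Recursion is unrestricted. A sequential agent still interleaves the plans for its different top-level goals. An environment can be modelled by instructions in $\Pi$.

### 2.3 The Operational Semantics

**Definition 2.5** *(configuration)*
A configuration consists of a belief base and a finite forest of *frames*. A frame has a goal $g$, a state $q\neq\dagger$, and a *control*, which is what remains of $\pi_g$. The control has one *hole* $\circ$ for each child of the frame. The pair $(g,q)$ is the *mark* of the frame.

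A *fresh* frame for $g$ has state $q_0$ and control $\pi_g$. The initial configuration has beliefs $\Sigma_0$ and a fresh root for each goal in $\Gamma_0$. The current goals of a configuration are the goals of its frames. A *thread* is a sum in a control that is neither inside another sum nor inside the right operand of a sequential composition.

**Definition 2.6** *(computation step)*
A conditional instruction is *enabled* if its condition holds and it belongs to $\Pi$ or heads an alternative of a thread. When alternative $i$ of a thread is taken, the thread is replaced by $\circ;\pi_i$ if $\alpha_i$ posts a subgoal, and by $\pi_i$ otherwise. The instruction has the following effect.

- $do(\mathsf a)$ updates the belief base. Then, for each goal $g$, all frames for $g$ read the first signal $\sigma$ whose trigger $\tau_{g,\sigma}$ now holds, if there is one.
- $!g$ attaches a fresh frame for $g$ to the new hole.
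- $\mathsf{adopt}(g)$ adds a fresh root for $g$, unless there already is a root for $g$.

In addition, a frame for $g$ with control $\mathsf{nil}$ has an enabled *end step*, in which it reads $e$ and its control is reset to $\pi_g$.

As part of each step, all frames that have reached $\dagger$ are removed, together with their descendants. Holes that lose their child become $\mathsf{nil}$.

**Definition 2.7** *(fair trace)*
A trace is an infinite sequence of steps and idle steps from the initial configuration. It is *fair* if there is no point after which some element of $\Pi$, some alternative of a particular thread, or the end step of a particular frame is always enabled and never taken.

Every finite run extends to a fair trace: repeatedly go through the finitely many candidates present, and take each that is enabled when its turn comes.

The *history* of a frame is the word that it has read. A frame *returns* if it is removed and has no parent that is removed in the same step. Its history is then a lifetime. By an ancestor we always mean a proper ancestor.

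**Lemma 2.8** While a frame $f$ exists, no ancestor of $f$ makes an end step. An ancestor with the same goal reads exactly the signals that $f$ reads.

**Proof.** The control of an ancestor contains a hole, so it is not $\mathsf{nil}$. Signals go to all frames for a goal. ∎

## 3 A Shopping Example

Consider a variation on the book-buying agent of [5]. It asks a shop for an offer and meanwhile tries another shop. The goal $book$ is achieved when the book is believed to be delivered. Its plan is
$$\begin{aligned}\pi_{book}={}&(\mathsf B\,closed\to do(wait))\\&+(\neg\mathsf B\,closed\to do(ask));\big((!\mathit{offer};do(order))\parallel(!book;do(log))\big).\end{aligned}$$

Both the recursion depth and the number of threads are unbounded. If $book$ is a goal-to-do, the inner instances can return one by one, and $log$ is executed after each return. Under blind commitment, $log$ is never executed, because delivery removes all instances at once.

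The inner instances still matter under blind commitment, since each may place an order. But one only needs to know how many of them are in each situation, and not in which order they are nested. Section 5.2 makes this precise.

## 4 Logic for Agents with Plans

### 4.1 Hoare Triples and Temporal Formulas

Following [5], temporal formulas are built from mental state formulas with Boolean connectives and a weak $\mathbf{until}$. The operators $\Box$ and $\Diamond$ are defined as usual. An agent satisfies a formula if all its fair traces do. The *temporal problem* is to decide this, given an agent and a formula.

**Definition 4.1** *(safety statement)*
Let $\varphi,\psi$ be mental state formulas. A safety statement is one of the following:

- an *invariant* $\Box\varphi$;
- a statement $\varphi\ \mathbf{unless}\ \psi$, which means $\Box(\varphi\to(\varphi\ \mathbf{until}\ \psi))$;
- a *Hoare triple* $\{\varphi\}\,b\,\{\psi\}$, which means that whenever a fair trace takes the conditional instruction $b$ where $\varphi$ holds, $\psi$ holds next.

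The *safety problem* is to decide whether a given agent satisfies a given safety statement.

Since finite runs extend to fair traces, a safety statement fails exactly if an offending configuration or step is reachable. For $\mathbf{unless}$, this is a step from $\varphi\wedge\neg\psi$ to $\neg\varphi\wedge\neg\psi$. Hence the safety problem is always in $\Pi^0_1$.

### 4.2 The Classification

Two properties of strategies govern these problems. The first says that the end of a plan cannot bring the dropping of the goal any closer. The second describes when arbitrarily many nested frames can return in turn.

**Definition 4.2** *(persistent, wild, tame)*
A strategy is *persistent* if, for all words $w$ and all $x\in I^*$,
$$w\,e\,x\text{ is fatal}\ \Rightarrow\ w\,x\text{ is fatal}.$$
It is *wild* if there are a word $u$, a non-empty word $v$ and a word $x\in I^*$ such that
$$u\,\bar u^{\,i}\,x\,\bar v^{\,j}\,v\text{ is a lifetime for all }i,j\geq0.$$
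It is *tame* if it is not wild.

From now on, $h$ is a morphism onto a finite monoid $M$ that recognises the regular language of lifetimes.

**Lemma 4.3** Every persistent strategy is tame. Both properties are decidable.

**Proof.** Suppose that $u,x,v$ witness wildness of a persistent strategy. The word $uxv$ is fatal. Deleting the letters $e$ of $v$ from right to left shows that $ux\bar v$ is fatal. But this is a proper prefix of the lifetime $ux\bar vv$, a contradiction.

Persistence amounts to one inclusion of regular languages for each state. Whether $u,x,v$ witness wildness depends only on $h(u),h(\bar u),h(x),h(v),h(\bar v)$, and involves finitely many distinct powers. The pairs $(h(v),h(\bar v))$ for non-empty $v$ form the subsemigroup of $M\times M$ generated by the pairs for single letters, which is computable. The same holds for $u$ and $x$, with the identity added. ∎

In Example 2.2, strategies 1 and 2 are persistent. Strategy 3 is wild, with $u,x$ empty and $v=e^k$. Strategy 4 is wild, with $u$ empty, $x$ the positive report and $v=e$. So retrying a plan until its goal holds does not suffice for tameness.

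Strategy 5 is not persistent, since $e\sigma$ is fatal and $\sigma$ is not. It is tame, because a witness $v$ would end in $\sigma$, and then $ux\bar vv$ would contain $\sigma$ twice.

Let $F_\omega$ be the Ackermannian function of the fast-growing hierarchy. The class ACK consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Nondeterminism and elementary overhead do not change this class. Hardness refers to primitive recursive reductions [20].

**Theorem 4.4** *(classification of commitment strategies)*
Fix a commitment strategy $C$.

1. If $C$ is tame, the safety and temporal problems for sequential agents are PSPACE-complete. If $C$ is wild, deciding invariants of sequential agents is $\Pi^0_1$-complete.
2. If $C$ is persistent, the safety problem for arbitrary agents is ACK-complete. If $C$ is not persistent, deciding invariants of arbitrary agents is $\Pi^0_1$-complete.
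3. For every $C$, deciding formulas $\Diamond\mathsf Bp$ for arbitrary agents is $\Pi^0_1$-hard.

Section 5 proves the upper bounds and Section 6 the lower bounds. A $\Pi^0_1$-hard set is not recursively enumerable, so we obtain the following consequence for calculi with effectively checkable proofs.

**Corollary 4.5** A sound and complete calculus for the safety statements of all agents exists if and only if $C$ is persistent. One for the temporal formulas of sequential agents exists if and only if $C$ is tame.

## 5 Proving Agents Correct

Throughout this section, $K=|\mathcal G|\cdot|Q|$ is the number of possible marks.

### 5.1 Sequential Agents with a Tame Strategy

In a sequential agent, every tree of frames is a stack, and only its innermost frame can act. There is at most one stack for each goal. We show that all but polynomially many frames can be forgotten.

Write $w\succ w'$ if $w=u\,\overline{w'}\,v$ for some $u$ and some non-empty $v$. This is how the history of a frame relates to that of an inner frame for the same goal which it outlives.

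**Lemma 5.1** If $C$ is tame, there is a number $R$ such that no lifetimes satisfy $w_1\succ\dots\succ w_R$.

**Proof.** Consider such a chain, with $w_i=u_i\,\overline{w_{i+1}}\,v_i$. For $i<j$, put
$$U_{ij}=u_i\bar u_{i+1}\cdots\bar u_{j-1},\qquad V_{ij}=\bar v_{j-1}\cdots\bar v_{i+1}v_i.$$
Then $w_i=U_{ij}\,\overline{w_j}\,V_{ij}$. For $i<j<k$, we have $U_{ik}=U_{ij}\overline{U_{jk}}$ and $V_{ik}=\overline{V_{jk}}V_{ij}$.

Colour the pair $i<j$ by the images under $h$ of $U_{ij},\overline{U_{ij}},V_{ij},\overline{V_{ij}}$. There are at most $|M|^4$ colours. For large enough $R$, Ramsey's theorem gives $i<j<k$ whose three pairs have the same colour.

Take $u=U_{ij}$, $x=\overline{w_j}$ and $v=V_{ij}$. Then $v$ is non-empty, $h(u)h(\bar u)=h(u)$, and $h(\bar v)h(v)=h(v)$. Hence every word $u\bar u^ax\bar v^bv$ has the same image as the lifetime $uxv=w_i$. So $C$ is wild, a contradiction. ∎

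Call a frame *covered* if some ancestor has the same mark. Let $N=R\cdot|\mathcal G|$.

**Lemma 5.2** Let $f_1,\dots,f_n$, with $n\geq N$, be covered frames of a reachable configuration, each the parent of the next. Then $f_1$ does not return in any continuation.

**Proof.** By Lemma 2.8, a covered frame has the same state as the ancestor that covers it until it makes an end step. So it cannot return without making an end step. An end step of $f_i$, for $i<n$, requires that $f_{i+1}$ has returned earlier.

Suppose that $f_1$ returns. By induction all $f_i$ return, and each makes an end step after all $f_j$ with $j>i$ have returned. If $f_i$ and $f_j$ have the same goal and $i<j$, then their lifetimes satisfy $w_i\succ w_j$, by Lemma 2.8. Some goal occurs at least $R$ times among these frames, contradicting Lemma 5.1. ∎

**Definition 5.3** *(reduced semantics)*
The reduced semantics takes the steps of Definition 2.6. After each step, as long as some stack contains $N+1$ consecutive covered frames, it deletes the outermost of these and attaches its child to its parent.

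The uncovered frames of a stack have distinct marks. In a reduced stack, each is followed by at most $N$ consecutive covered frames. So a reduced stack has at most $K(N+1)$ frames.

**Theorem 5.4** For a sequential agent with a tame strategy, the original and reduced semantics are bisimilar. Related configurations have the same mental state, and matching traces agree on fairness. Consequently, the safety and temporal problems are in PSPACE.

**Proof.** Call a frame *inert* if it is covered and has a child that does not return in any continuation. An inert frame makes no further end step. It therefore stays covered and inert while it exists, and it never returns.

For a reachable configuration $c$ and a set $X$ of inert frames, let $c\setminus X$ be obtained by deleting the frames in $X$ as in Definition 5.3. We show that the pairs $(c,c\setminus X)$ form a bisimulation.

- The outermost frame with a given mark on a stack is uncovered, so it is not in $X$. Thus $c$ and $c\setminus X$ have the same mental state and the same roots. A frame outside $X$ is covered in one if and only if it is covered in the other.
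- Innermost frames are not in $X$, so the same steps are enabled.
- If a step removes frames from a stack of $c$, the outermost of them returns. Neither it nor its parent can be in $X$. So the step cuts the stack of $c\setminus X$ at the same frame and fills the same hole.
- Suppose that $f_0,\dots,f_N$ are consecutive covered frames of $c\setminus X$. Any frames between them in $c$ lie in $X$ and are covered. So the child of $f_0$ in $c$ starts a path of at least $N$ covered frames. By Lemma 5.2, $f_0$ is inert, and it may be added to $X$.

This proves bisimilarity. Fairness can be expressed by the following conditions. Each element of $\Pi$ is infinitely often taken or disabled. For each top-level goal and each alternative in the program, or the end step, it happens infinitely often that this option is not enabled in the innermost frame of that stack, or that this frame acts or is removed. Matching traces agree on these conditions.

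For fixed $C$, reduced configurations have polynomial size, and their successors are computable in polynomial time. Fairness is a conjunction of polynomially many Büchi conditions. Hence one can search in polynomial space for an offending configuration or step, or for an accepting lasso in the product with the automaton for a negated temporal formula [23]. ∎

### 5.2 Arbitrary Agents with a Persistent Strategy

With parallel composition, a frame that never returns may still have running threads, so it cannot be forgotten. Instead, we cut the forest into pieces of bounded size and count them. Let $C$ be persistent, and define
$$p\preceq q\quad\text{iff}\quad\text{for all }x\in I^*:\ q\cdot x=\dagger\ \Rightarrow\ p\cdot x=\dagger.$$
This is a preorder with two properties:

- **(O1)** If $p\preceq q$, then $p\cdot\sigma\preceq q\cdot\sigma$ for every signal $\sigma$. If $p\preceq\dagger$, then $p=\dagger$.
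- **(O2)** $q\preceq q\cdot e$ for every $q$.

The first follows from the definition. The second restates persistence, since all states are reachable.

The *context* of a frame is the set of marks of its ancestors. A frame with mark $(g,q)$ is *shadowed* if its context contains a mark $(g,p)$ with $p\preceq q$.

**Lemma 5.5** No end step removes a frame. A shadowed frame stays shadowed while it exists, and never returns.

**Proof.** If $q\cdot e=\dagger$, then $q=\dagger$ by (O2) and (O1). This proves the first claim.

Let $f$ be shadowed by an ancestor $f'$. By Lemma 2.8, $f'$ makes no end step. The inequality between their states is preserved by signals, by (O1), and by end steps of $f$, by (O2). If $f$ reaches $\dagger$, then so does $f'$, and the parent of $f$ is removed too. ∎

**Definition 5.6** *(pieces and abstract states)*
Cut the edge between every shadowed frame and its parent, leaving the hole in the parent's control. The resulting trees are the *pieces* of the configuration. The *type* of a piece consists of its tree, labelled with marks and controls, and the context of its top frame. An *abstract state* $s$ is a belief base together with a finite multiset of types. We write $|s|$ for the size of this multiset.

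A type determines the context of each of its frames. We allow every type in which no mark has state $\dagger$, the top frame is shadowed or has empty context, and no other frame is shadowed. The marks along a path in a piece are distinct, so a path has at most $K$ frames. Branching and the size of controls are bounded by the size of the agent. Hence the number $d$ of types is elementary in the size of the agent.

A step of an abstract state is taken by an element of $\Pi$ or by a frame in one piece. It has three parts.

1. The acting piece, if any, is updated as in Definition 2.6. An instruction $\mathsf{adopt}(g)$ adds a fresh piece, unless some frame for $g$ has empty context.
2. For a $do$ instruction, the beliefs are updated, and each piece separately applies the signals to its frames and its context. The piece is discarded if a mark in its context reaches $\dagger$. Otherwise, removals within it proceed as usual.
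3. Each piece is cut above the frames that are now shadowed.

**Lemma 5.7** The map from configurations to their abstract states is a bisimulation that preserves mental states and the instruction taken.

**Proof.** We check what can pass across a cut edge. The lower frame affects the parent's control only by returning, which Lemma 5.5 excludes. The same lemma shows that the edge stays cut. In the other direction, the marks of the ancestors change only by signals, by Lemma 2.8. The context records these changes, and so it also tells when an ancestor is removed. ∎

Adding pieces can falsify a condition $\neg\mathsf Gg$, now or in the future. So multiset inclusion is not a simulation. We repair this with a finite summary that does not depend on multiplicities.

**Definition 5.8** *(profile)*
The profile $P(s)$ is the set of triples $(S,g,p)$ such that $p\neq\dagger$ and some frame of $s$ has context $S$, goal $g$ and a state $q\succeq p$. We write $s\sqsubseteq t$ if $s$ and $t$ have the same beliefs and the same profile, and the multiset of $s$ is included in that of $t$.

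The profile determines the current goals and the goals that have a root. The next lemma is where (O2) matters most. An end step may move the last frame out of some state, but the profile does not notice whether it was the last.

**Lemma 5.9** The profile after a step is determined by the previous profile and beliefs, the instruction or end step taken, and the mark and context of the acting frame, if there is one.

**Proof.** Posting a subgoal adds the triples of one fresh frame, whose context is known. Adoption does so too, if the profile shows no root for the goal.

An end step changes the state of a childless frame from $q$ to $q\cdot e$. No context changes. The triples for $q\cdot e$ are added, and by (O2) none is lost.

Finally, suppose that a $do$ step sends $\eta(g)$ to the goal $g$, where $\eta(g)$ is a signal or the empty word. The function $\eta$ is determined by the new beliefs. Let $S\eta=\{(g,q\cdot\eta(g))\mid(g,q)\in S\}$. We claim that the new profile is
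$$\{(S\eta,g,p')\mid(S,g,p)\in P(s),\ \dagger\text{ does not occur in }S\eta,\ \dagger\neq p'\preceq p\cdot\eta(g)\}.$$
Every new triple has this form: take for $p$ the old state of its frame. Conversely, let $(S,g,p)$ come from a frame with state $q\succeq p$, and let the other conditions hold. By (O1), $p'\preceq q\cdot\eta(g)$, and hence $q\cdot\eta(g)\neq\dagger$. So the frame survives and contributes $(S\eta,g,p')$. ∎

**Lemma 5.10**

(i) If $s\sqsubseteq t$ and $s\to s'$, then $t$ can take the same step, to some $t'\sqsupseteq s'$.

(ii) If $s\to s'$ and $u'\sqsubseteq s'$, then some $u\sqsubseteq s$ with $|u|\leq|u'|+d+1$ has a successor above $u'$.

**Proof.** (i) The state $t$ has the same mental state and root goals as $s$, and it contains the acting piece. So it can take the step. The pieces of $s$ evolve in $t$ as they do in $s$. The new profiles agree by Lemma 5.9.

(ii) Each piece of $s'$ is newly adopted or stems from one piece of $s$. Let $u$ consist of the pieces from which those of $u'$ stem, the acting piece, and one piece of each type present in $s$. Then $P(u)=P(s)$, so $u\sqsubseteq s$, and $u$ can take the same step. The result contains the pieces of $u'$. By Lemma 5.9, it has the profile of $s'$, which is that of $u'$. ∎

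A sequence is *bad* if no element is below or equal to a later one. We use the following quantitative form of Dickson's lemma [12], [20, Section 3.2]. There is a primitive recursive $p$ such that every bad sequence in $\mathbb N^k$ whose $i$-th vector has entries at most $mi$, for $i=1,2,\dots$, has length at most $F_\omega(p(k+m))$.

**Theorem 5.11** For a persistent strategy, the safety problem is in ACK.

**Proof.** Let $U$ be the set of abstract states that offend against the given statement or have an offending step. By Lemma 5.10(i), $U$ is upward closed. By Lemma 5.7, we must decide whether $U$ is reachable.

Let $s_0\to\dots\to s_n$ be a shortest run from the initial abstract state to $U$. Keeping one piece of each type in $s_n$ gives a state $u_n\sqsubseteq s_n$ with $|u_n|\leq d$. This state is in $U$ by Lemma 5.9. Applying Lemma 5.10(ii) backwards gives states $u_i\sqsubseteq s_i$ with
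$$|u_{n-i}|\leq(i+1)(d+1).$$
By Lemma 5.10(i), every state above $u_j$ reaches $U$ in $n-j$ steps. If $u_j\sqsubseteq u_i$ for some $i<j$, then $s_i$ is such a state, and we obtain a shorter run. So the sequence $u_n,\dots,u_0$ is bad.

The number $r$ of pairs of a belief base and a profile is elementary. Encode the $l$-th pair by the two coordinates $(l,r-l)$. Then $\sqsubseteq$ becomes the componentwise order on $\mathbb N^{d+2}$, and the cited bound applies with $m=d+1+r$. It remains to search the runs up to that length. ∎

The proof also identifies assertions for which reasoning by inductive invariants is complete.

**Corollary 5.12** For a persistent strategy, every true safety statement follows from an assertion that holds initially and is preserved by every abstract step. It can be chosen as a Boolean combination of belief formulas and assertions "there are at least $n$ pieces of type $t$".

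**Proof.** The states from which $U$ is reachable form an upward closed set. By Dickson's lemma, this set is a finite union of sets $\{s\mid u\sqsubseteq s\}$. Each of these is expressible, because the profile depends only on which types are present. Take the complement of their union. ∎

## 6 The Limits of Verification

We now prove the lower bounds. PSPACE-hardness needs no goals at all. Propositional STRIPS plan existence is PSPACE-complete [9], and it is the failure of an invariant when $\Pi$ consists of the operators.

### 6.1 Controllers

In the remaining constructions, $\Pi$ implements a finite nondeterministic *controller*. The beliefs store its location and a *mailbox* with finitely many values. The controller moves only when the mailbox is empty. It *requests* $r$ by writing $r$ into the mailbox. Plans answer with two kinds of conditional instruction:

- $[r]$ is enabled when the mailbox holds $r$, and empties it;
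- $[r/r']$ is enabled when the mailbox holds $r$, and replaces it by $r'$.

A request that cannot be answered blocks the controller forever.

Each trigger $\tau_{g,\sigma}$ is a separate atom. The controller *sends* $\sigma$ to $g$ by making that atom true, and clears it in its next move. All other capabilities make all triggers false. So frames read exactly the signals that the controller sends.

The controller has a distinguished location $\ell_*$. That $\ell_*$ is never reached is an invariant statement. When we use several copies of a plan, each has its own goals and requests.

### 6.2 Wild Strategies

**Theorem 6.1** If $C$ is wild, deciding invariants is $\Pi^0_1$-hard, even for sequential agents with two goals and no conditions on goals.

**Proof.** Let $u,x,v$ witness wildness. We implement a stack that is first filled and then emptied. With $a$ ranging over a finite alphabet, take an initial goal $g$ with plan
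$$\pi_g=[ack];\Big([end/ack]+\sum_a[push_a/ack];\,!g;\,[ack];[pop_a];[end/ack]\Big).$$

The controller first requests $ack$. It *plays* a signal by sending it to $g$, and plays $e$ by requesting $end$. In the latter case, the innermost frame makes exactly one end step before the mailbox is emptied. So playing a word $w$ appends $w$ to the history of the innermost frame, and $\bar w$ to the other histories, provided that no frame is dropped before the last letter.

The controller has three operations.

- *Push $a$:* play $u$ and request $push_a$.
- *Turn:* play $ux$. This is done once, after all pushes and before all pops.
- *Pop $a$:* play $v$; request $ack$ if $v$ ends in a signal; then request $pop_a$.

After $m$ pushes there are $m+1$ frames. Number them from the outside. For $i\leq m$, the control of frame $i$ holds the $i$-th symbol pushed. The history of frame $i$ is at all times a prefix of the lifetime
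$$u\,\bar u^{\,m+1-i}\,x\,\bar v^{\,m+1-i}\,v.$$
It becomes the whole word exactly when $v$ has been played with frame $i$ innermost. Thus no frame is dropped early, and each pop removes exactly one frame. The parent of that frame answers $ack$, and it can answer $pop_a$ only for the symbol that it holds.

Now take an instance $(s_1,t_1),\dots,(s_n,t_n)$ of Post's correspondence problem, whose solvability is $\Sigma^0_1$-complete [17]. Use two such stacks. The controller pushes a marker $\#$ on both. It then guesses a non-empty sequence of indices $i$, one at a time, pushing $s_i$ on the first stack and $t_i$ on the second. It turns both stacks and repeatedly pops a guessed letter from both. Finally it pops $\#$ from both and enters $\ell_*$. This location is reachable if and only if the instance has a solution. ∎

### 6.3 Strategies That Are Not Persistent

A single failure of persistence turns the condition $\neg\mathsf Gg$ into an exact zero test. The difficulty is that signals reach all frames for $g$, while the controller cannot force all of them to make an end step. We therefore prepare frames in batches, and count only those that have completed every stage.

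**Theorem 6.2** If $C$ is not persistent, deciding invariants of arbitrary agents is $\Pi^0_1$-hard.

**Proof.** Choose $w$ and $x\in I^*$ such that $wex$ is fatal and $wx$ is not. Write $w=y_0\,e\,y_1\cdots e\,y_k$, with $k\geq0$ and all $y_j\in I^*$. We implement a counter by an initial goal $f$ and a further goal $g$:
$$\begin{aligned}\pi_f&=[up_0/go_0];(!g\parallel{!f}),\\ \pi_g&=\sum_{j<k}[go_j];[up_{j+1}/go_{j+1}]\ +\ [go_k];[dec];[fin].\end{aligned}$$

No signal is sent to $f$. So a frame for $f$ could return only by an end step, after its own child for $f$ had returned. Hence there is no first such return, and these frames are never removed.

A frame for $g$ is *at stage $j$* if it has answered $go_j$ and has not acted since. The value of the counter will be the number of frames at stage $k$. The controller has the following operations, and it begins with the first.

- *Prepare:* for $j=0,\dots,k-1$, request $up_j$ any number of times, and then send $y_j$ to $g$.
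- *Increment:* request $up_k$.
- *Decrement:* request $dec$.
- *Test for zero:* send $y_k$ to $g$; request $fin$ any number of times; send $x$ to $g$; wait until $\neg\mathsf Gg$ holds; prepare again.

An *epoch* lasts from the start of one preparation to the start of the next. It begins with no frame for $g$ and no pending instruction $!g$.

Consider the requests of an epoch before its first $fin$. We claim that whenever the mailbox is empty, no $!g$ is pending, and each frame for $g$ is at some stage or waits for $fin$. This follows by induction. A request $dec$ moves one frame from stage $k$ to waiting for $fin$. A request $up_0$ leads to one new frame, and only that frame can answer $go_0$. A request $up_j$ with $j>0$ is answered by a frame at stage $j-1$. That frame has taken part in all earlier phases of the epoch, so its history is $y_0e\cdots ey_{j-1}$. After its end step, its history is a prefix of $w$. So it survives, and it alone can answer $go_j$.

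*Soundness.* Each completed increment adds one frame at stage $k$, and each completed decrement takes one out of that stage. A frame that remains at stage $k$ makes no end step, and its history stays a prefix of $wx$. So it is not dropped. A decrement can therefore be completed only if the counter is positive, and a test only if it is zero. Frames left behind at earlier stages do not affect this argument.

*Completeness.* Consider a finite legal sequence of counter operations. For each epoch, let $n$ be the number of increments in it, and prepare with exactly $n$ requests in each phase. All increments and decrements can then be answered. At the zero test, all $n$ frames wait for $fin$, and after $y_k$ they have history $w$. Request $fin$ exactly $n$ times, let each frame make its end step, and send $x$. Since $wex$ is fatal, all these frames are dropped, and the test succeeds.

With two copies of this counter, the controller simulates a two-counter machine, guessing the outcome of each test. Wrong guesses block it. It enters $\ell_*$ when the machine halts, and stays there. Halting from empty counters is $\Sigma^0_1$-complete [16]. ∎

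### 6.4 Resets and Liveness

Persistence rules out exact zero tests, but dropping a goal still removes arbitrarily many threads at once. A *reset machine* is a finite nondeterministic control with counters that can be incremented, decremented when positive, and reset to zero. Reachability of a control location in reset machines is ACK-hard [20, 21].

**Theorem 6.3** If $C$ is persistent, deciding invariants of arbitrary agents is ACK-hard.

**Proof.** Take a fatal word and delete its letters $e$ from right to left. By persistence, this gives a fatal word $z\in I^*$. For each counter, take an initial goal $g$ and a further goal $f$, with
$$\pi_g={!f},\qquad\pi_f=[inc];([dec]\parallel{!f}).$$
No signal is sent to $f$. As before, no frame for $f$ returns, so there are no end steps.

The value of the counter is the number of threads $[dec]$. Requests $inc$ and $dec$ increment and decrement it. To reset it, the controller sends $z$ to $g$, which removes the root for $g$ and all its descendants. It then adopts $g$ again and continues once $\mathsf Gg$ holds. Thus the controller can simulate any reset machine exactly. Since ACK is closed under complement, the theorem follows. ∎

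**Theorem 6.4** For every $C$, deciding $\Diamond\mathsf Bp$ for arbitrary agents is $\Pi^0_1$-hard.

**Proof.** Let $T$ be a deterministic two-counter machine. We first build an agent that has a fair trace which is infinitely often at $\ell_*$ if and only if $T$ halts. If $C$ is not persistent, the agent of Theorem 6.2 will do.

If $C$ is persistent, we use the construction of Theorem 6.3 with a budget, as in [15]. A reset machine first increments a third counter $b$ any number of times. It then repeats the following round.

1. Reset the two counters of $T$.
2. Simulate $T$, paying for each increment from $b$, refunding each decrement to $b$, and replacing each successful zero test by a reset.
3. On halting, move any number of units back to $b$, and pass through $\ell_*$.

If $T$ halts, a large enough budget allows infinitely many rounds. The resulting trace is fair when subgoals are posted promptly. Indeed, every other instruction depends on a location or a request, and is therefore disabled infinitely often.

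Conversely, suppose that a fair trace is infinitely often at $\ell_*$. Fairness forces the controller to leave $\ell_*$ each time, so infinitely many rounds are completed. The sum of the three counters never increases from one round to the next, so it is eventually constant. From then on, only empty counters are reset. Each later round is therefore a faithful halting run of $T$.

In either case, add to $\Pi$ an instruction that makes a new atom $p$ true, enabled exactly when the controller is not at $\ell_*$. The fair traces that never take it are precisely the previous fair traces that are infinitely often at $\ell_*$. So $\Diamond\mathsf Bp$ holds if and only if $T$ does not halt. ∎

This completes the proof of Theorem 4.4.

## 7 Possible Extensions

Two generalisations need no new argument. First, the decidability proofs use only that there are finitely many belief bases, with computable updates and tests. They therefore also apply to propositional theories over finitely many atoms, taken up to equivalence, with any computable revision function. The complexity then depends on that function as well. Second, the proofs compare the states of two frames only when these have the same goal. So decidability is retained if each goal has its own persistent strategy or, for sequential agents, its own tame strategy.

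Other features of agent languages are not covered. These include parameters over infinite domains, the rules of 3APL that rewrite running plans, and failure handling that aborts a blocked plan, as in CAN. We have also assumed that a goal is removed in the very step in which its strategy gives it up. Finally, Theorem 6.2 uses a negated goal condition, whereas Theorem 6.1 uses none. We have not classified parallel agents from which such conditions are excluded.

## 8 Conclusion

For propositional agents with recursive plans and a finite-state commitment strategy, the strategy alone determines whether a complete programming logic exists. Tameness is necessary and sufficient for the temporal logic of sequential agents. Persistence is necessary and sufficient for safety when plans may run in parallel.

This answers the question raised in Section 1. The safety logic of GOAL does not depend on the absence of plans. Under blind commitment it remains decidable with unrestricted recursion and parallelism. Under the procedural reading of goals, two sequential plans already make it undecidable.

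## References

[1] P. A. Abdulla, K. Čerāns, B. Jonsson and Y.-K. Tsay. General decidability theorems for infinite-state systems. *LICS*, 1996.

[2] R. Alford, V. Shivashankar, M. Roberts, J. Frank and D. W. Aha. Hierarchical planning: relating task and goal decomposition with task sharing. *IJCAI*, 2016.

[3] B. Archibald, M. Calder, M. Sevegnani and M. Xu. Modelling and verifying BDI agents with bigraphs. *Science of Computer Programming* 215, 2022.

[4] M. F. Atig, A. Bouajjani and S. Qadeer. Context-bounded analysis for concurrent programs with dynamic creation of threads. arXiv:1111.1011, 2011.

[5] F. S. de Boer, K. V. Hindriks, W. van der Hoek and J.-J. Ch. Meyer. Agent programming with declarative goals. arXiv:cs/0207008, 2002.

[6] R. H. Bordini, R. Collier, J. F. Hübner and A. Ricci. Encapsulating reactive behaviour in goal-based plans for programming BDI agents. arXiv:2611.23496, 2026. Extended abstract in *AAMAS*, 2020.

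[7] R. H. Bordini, M. Fisher, W. Visser and M. Wooldridge. Verifying multi-agent programs by model checking. *Autonomous Agents and Multi-Agent Systems* 12, 2006.

[8] M. Bravetti and G. Zavattaro. On the expressive power of process interruption and compensation. *Mathematical Structures in Computer Science* 19, 2009.

[9] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 1994.

[10] P. R. Cohen and H. J. Levesque. Intention is choice with commitment. *Artificial Intelligence* 42, 1990.

[11] K. Erol, J. Hendler and D. S. Nau. Complexity results for HTN planning. *Annals of Mathematics and Artificial Intelligence* 18, 1996.

[12] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. *LICS*, 2011.

[13] A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 2001.

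[14] J. Kochems and C.-H. L. Ong. Decidable models of recursive asynchronous concurrency. arXiv:1410.8852, 2014.

[15] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[16] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society* 52, 1946.

[18] G. Ramalingam. Context-sensitive synchronization-sensitive analysis is undecidable. *ACM Transactions on Programming Languages and Systems* 22, 2000.

[19] A. S. Rao and M. P. Georgeff. Modeling rational agents within a BDI-architecture. *KR*, 1991.

[20] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[21] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

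[22] M. B. van Riemsdijk, W. van der Hoek and J.-J. Ch. Meyer. Agent programming in Dribble: from beliefs to goals using plans. *AAMAS*, 2003.

[23] M. Y. Vardi and P. Wolper. An automata-theoretic approach to automatic program verification. *LICS*, 1986.

[24] M. Winikoff, L. Padgham, J. Harland and J. Thangarajah. Declarative and procedural goals in intelligent agent systems. *KR*, 2002.

[25] Y. Yang and T. Holvoet. Model checking of vGOAL. arXiv:2406.17206, 2024.
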